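\documentclass[english,10pt,twocolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{cite}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Short Proof of the Threshold Structure of Delay Optimal Scheduling with Multiple Fading States}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit power-constrained delay minimization on a link with Bernoulli arrivals, i.i.d. multi-state fading, at most one packet sent per slot, and no buffer overflow. Liu, Chen and Letaief expressed this task as a Linear Programming (LP) problem. They stated that it is solved by ordered queue-length thresholds, one per channel state, with at most one randomized decision. We give a short elementary proof that such an optimal solution exists whenever the LP is feasible. The idea is to fix how often each channel state is used. This fixes the power, and one inequality then shows that a threshold policy minimizes all tail probabilities of the queue at once. No Lagrange multiplier, duality theorem or dynamic programming is needed. The proof allows equal power levels and finite or infinite buffers. The thresholds are finite except in one boundary case with an infinite buffer, where they cannot all be finite.
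\end{abstract}

\section{Introduction}

A transmitter on a fading link can save power by holding packets until the channel improves, and it pays for this in delay. Collins and Cruz \cite{CC} and Berry and Gallager \cite{BG} studied this tradeoff by dynamic programming. For fixed modulation and two channel states, Chen, Cao and Letaief \cite{CCL} obtained a policy governed by one threshold on the queue length.

Liu, Chen and Letaief \cite{LCL} treated $M$ channel states through an LP problem. Their main result \cite[Theorem 2]{LCL} makes three assertions about the optimum. Each channel state has a queue-length threshold. The thresholds start at zero and do not decrease as the channel worsens. At most one channel state needs a randomized decision. Proofs are omitted both in \cite{LCL} and in its extension to bursty traffic \cite{WLC}.

The closest proof known to us is that of Wang, Liu, Chen and Ephremides \cite{WLCE}, for batch arrivals, distinct power levels and a sufficiently large finite buffer. They prove a monotonicity property of the LP solution, pass to an equivalent optimization problem, and deduce a threshold on the channel state. For the threshold on the queue length they leave the LP variables and analyze the actions of the underlying decision process. A further argument limits the randomization.

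Related models have been handled by Lagrangian relaxation. For adaptive rates without fading, Chen \emph{et al.} \cite{CCLS} propagate convexity through policy iteration, and return to the constrained problem through the geometry of the delay-power region. For Markov fading, Zhan, Tang and Wang \cite{ZTW} combine convexity of discounted value functions, a vanishing discount limit and a mixing theorem for constrained decision processes. Earlier, George and Harrison \cite{GH} derived monotone service rates for a birth-death queue from the average-cost optimality equation. These works cover models that we do not consider.

In this paper, we prove the theorem of \cite{LCL} from the LP constraints alone. We compare policies that use each channel state equally often. They spend the same power, so the power constraint never has to be relaxed. Their tail probabilities satisfy $T_{i+1}\ge\phi(T_i)$ for a single nondecreasing function $\phi$, and a threshold policy attains equality. This comparison replaces the whole value-function analysis, and it is our contribution. The thresholds are then ordered by averaging two columns of the solution, and the randomization is limited by counting equations.

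The other ingredients are known. The LP comes from \cite{LCL}. The count is the usual one for basic solutions, which Ross \cite{Ross} used for constrained decision processes. Proving optimality by bounds that a simple policy attains is in the spirit of Coffman and Mitrani \cite{CM}. No result of these papers is assumed below.

Two points in the wording of \cite{LCL} need to be made precise. First, the LP can have several optimal solutions, and some of them can randomize twice. So ``the optimal solution'' must mean a suitably chosen one. Second, with an infinite buffer, an infinite threshold must be allowed in one boundary case. We show that both qualifications are necessary.

Sections \ref{sec:model} and \ref{sec:problem} recall the model and the optimization problem. Section \ref{sec:analysis} contains the proof, Section \ref{sec:example} gives an example with several optima, and Section \ref{sec:conclusions} concludes.

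\section{System Model\label{sec:model}}

\subsection{System Description}

We use the model of \cite{LCL}. In each slot, one packet arrives with probability $\alpha$, and the channel is in state $m\in\{1,\dots,M\}$ with probability $\eta_m$. All arrivals and channel states are independent. At most one packet is sent per slot, and sending in state $m$ takes power $P_m$, where
\[
0\le P_1\le P_2\le\cdots\le P_M .
\]
The buffer capacity $Q$ is a positive integer or $\infty$. We delete channel states of probability zero, take $0<\alpha<1$, and write $\xi=(1-\alpha)/\alpha$.\footnote{The case $\alpha=1$ is trivial. Then (\ref{eq:slack}) below forces $y_{i,m}=\pi_i$, all admissible arrays use the same power, and the optimum has all thresholds zero.}

\subsection{Stochastic Scheduling}

Suppose that $i$ packets remain from the previous slot and the channel state is $m$. The source sends a packet with probability $g_{i,m}$ if there is an arrival, and with probability $f_{i,m}$ if there is none. Here $f_{0,m}=0$. As in \cite{LCL}, overflow is excluded. For finite $Q$ we express this by $g_{Q,m}=1$.

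\section{Problem Formulation\label{sec:problem}}

\subsection{Markov Chain Model}

The queue length is a birth-death chain. A probability vector $(\pi_i)_{i\ge0}$ that vanishes for $i>Q$ is stationary exactly when, for all $i$,
\begin{equation}
\pi_i\sum_m\eta_m(1-g_{i,m})=\xi\pi_{i+1}\sum_m\eta_m f_{i+1,m}.
\label{eq:balance}
\end{equation}

\subsection{Optimization Problem}

By Little's law, the average delay is $\bar D=\alpha^{-1}\sum_i i\pi_i$. The average power is
\[
\bar P=\alpha\sum_{i,m}\eta_mP_m\,(\pi_ig_{i,m}+\xi\pi_{i+1}f_{i+1,m}).
\]
The task is to minimize $\bar D$ subject to $\bar P\le p_{max}$.

\section{Analysis of Delay Optimal Scheduling\label{sec:analysis}}

\subsection{LP Problem Formulation}

Following \cite{LCL}, substitute
\begin{equation}
y_{i,m}=\pi_ig_{i,m}+\xi\pi_{i+1}f_{i+1,m}.
\label{eq:suby}
\end{equation}
Then (\ref{eq:balance}) becomes $\pi_i=\sum_m\eta_my_{i,m}$. From now on, $y$ is an array with rows $i\ge0$ and columns $m=1,\dots,M$, whose rows $i>Q$ are zero. We regard
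\[
\pi_i=\sum_m\eta_my_{i,m},\qquad u_i=\pi_i+\xi\pi_{i+1}
\]
as linear functions of $y$. The LP problem of \cite{LCL} is
\begin{equation}
\begin{split}
\min_y\quad&\bar D=\frac1\alpha\sum_i i\pi_i\\
\text{s.t.}\quad&
\begin{cases}
\bar P=\alpha\sum_{i,m}\eta_mP_my_{i,m}\le p_{max}, &(a)\\
\sum_i\pi_i=1, &(b)\\
0\le y_{i,m}\le u_i\quad\text{for all }i,m. &(c)
\end{cases}
\end{split}
\label{eq:LP}
\end{equation}
Call $y$ \emph{admissible} if it satisfies (b) and (c), and \emph{feasible} if it also satisfies (a). Call an entry \emph{fractional} if $0<y_{i,m}<u_i$. The definitions give
\begin{equation}
\sum_m\eta_m(u_i-y_{i,m})=\xi\pi_{i+1}.
\label{eq:slack}
\end{equation}

We shall work with the column sums and the tail sums
\begin{gather*}
Y_m=\sum_iy_{i,m},\qquad T_i=\sum_{j\ge i}\pi_j,\\
U_i=\sum_{j\ge i}u_j=T_i+\xi T_{i+1}.
\end{gather*}
For admissible $y$ we have $\sum_m\eta_mY_m=T_0=1$ and
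\begin{equation}
\bar P=\alpha\sum_m\eta_mP_mY_m,\qquad \bar D=\frac1\alpha\sum_{i\ge1}T_i .
\label{eq:PD}
\end{equation}

\subsection{Structure of the Optimal Solution}

The following lemma finds the best array with given column sums. A hat marks a quantity computed from $\hat y$.

\begin{lem}\label{lem:tail}
For every admissible $y$ there is an admissible $\hat y$, which depends only on $Y_1,\dots,Y_M$ and has these column sums, such that:
\begin{enumerate}
\item[(i)] $\hat T_i\le T_i$ for all $i$, with equality for all $i$ only if $\hat y=y$;
\item[(ii)] $\hat U_0=\max_mY_m$ and
\begin{equation}
\hat y_{i,m}=\min\{Y_m,\hat U_i\}-\min\{Y_m,\hat U_{i+1}\};
\label{eq:hat}
\end{equation}
\item[(iii)] $\hat y$ has finite delay, and $\hat\pi_i=0$ implies $\hat T_i=0$.
\end{enumerate}
\end{lem}

\begin{proof}
The two sides of (c) give
\begin{equation}
\sum_{j\ge i}y_{j,m}\le\min\{Y_m,U_i\}.
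\label{eq:key}
\end{equation}
Averaging with the weights $\eta_m$, we get
\begin{equation}
T_i\le G(U_i),\quad\text{where } G(x)=\sum_m\eta_m\min\{Y_m,x\}.
\label{eq:avg}
\end{equation}
On $[0,\max_mY_m]$, the piecewise linear function $G$ rises from $0$ to $1$ with slopes in $(0,1]$. Its inverse $F$ therefore has slopes at least $1$. So $\phi(t)=(F(t)-t)/\xi$ is nondecreasing on $[0,1]$, and $\phi(0)=0$. By (\ref{eq:avg}) we have $F(T_i)\le U_i$, that is,
\[
\phi(T_i)\le T_{i+1}.
\]
In particular, $\phi(1)\le1$.

Now run this recursion with equality: let $t_0=1$ and $t_{i+1}=\phi(t_i)$. Since $\phi$ is nondecreasing, induction gives $0\le t_{i+1}\le t_i\le T_i$. Hence the sequence
\[
w_i=F(t_i)=t_i+\xi t_{i+1}
\]
starts at $\max_mY_m$, is nonincreasing, tends to zero, and vanishes for $i>Q$. Define
\[
\hat y_{i,m}=\min\{Y_m,w_i\}-\min\{Y_m,w_{i+1}\}.
\]
Telescoping gives $\hat Y_m=Y_m$ and $\hat T_i=G(w_i)=t_i$, so $\hat U_i=w_i$. Also $0\le\hat y_{i,m}\le w_i-w_{i+1}=\hat u_i$. Thus $\hat y$ is admissible, (ii) holds, and $\hat T_i\le T_i$.

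If $\hat T_i=T_i$ for all $i$, then $U_i=w_i$ and (\ref{eq:avg}) is an equality. So is (\ref{eq:key}) for every $m$, and taking differences gives $y=\hat y$. This proves (i).

For (iii), $\phi$ is linear near zero and $t_i\to0$, so $(t_i)$ is eventually geometric and is summable. If $\hat\pi_i=0$, then $t_i$ is a fixed point of $\phi$, so $t_i=\lim_jt_j=0$.
\end{proof}

\emph{Remark}: The number $\alpha Y_m$ is the probability of sending, given channel state $m$. The number $\alpha U_i$ is the probability that more than $i$ packets are present when the decision is made. So (\ref{eq:key}) is just the Fr\'echet bound $\Pr(A\cap B)\le\min\{\Pr A,\Pr B\}$.

We can now prove \cite[Theorem 2]{LCL}.

\begin{thm}\label{thm:main}
If (\ref{eq:LP}) is feasible, then it has an optimal solution $y^*$ with thresholds $0=i_1^*\le\cdots\le i_M^*\le Q$ such that
\begin{equation}
y^*_{i,m}=\begin{cases}
0,& i<i_m^*-1,\\
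\pi_i^*+\xi\pi_{i+1}^*,& i\ge i_m^*.
\end{cases}
\label{eq:form}
\end{equation}
At most one of the remaining entries $y^*_{i_m^*-1,m}$, where $1\le i_m^*<\infty$, is positive. If there is one, its column $\tilde m$ lies in $\{2,\dots,M\}$. For $Q=\infty$, the value $i_m^*=\infty$ is allowed and means that column $m$ is zero.
\end{thm}

\begin{proof}
The set of optimal solutions is nonempty and compact. For finite $Q$ this is clear. For $Q=\infty$, Lemma \ref{lem:tail} gives a feasible array of finite delay. The feasible arrays with $\bar D\le d$ form a closed bounded subset of $\ell^1$ on which $T_i\le\alpha d/i$, hence a compact one. We intersect these sets over all $d>\inf\bar D$.

Let $y=y^*$ be an optimal solution for which $(Y_1,\dots,Y_M)$ is lexicographically largest.

\emph{Step 1: Thresholds.} By (\ref{eq:PD}), $\hat y$ uses the same power as $y$. By Lemma \ref{lem:tail}(i), it has smaller delay unless $\hat y=y$. Hence $y=\hat y$, and the same holds for every optimal solution. Put
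\begin{equation}
i_m^*=\min\{i\ge0:U_i\le Y_m\},
\label{eq:thr}
\end{equation}
with $\min\emptyset=\infty$. Then (\ref{eq:hat}) gives (\ref{eq:form}). For $i=i_m^*-1$, it gives $y_{i,m}=Y_m-U_{i+1}<u_i$, so this entry is zero or fractional. If $Q$ is finite, (\ref{eq:slack}) gives $U_Q=u_Q=y_{Q,m}\le Y_m$, so $i_m^*\le Q$.

\emph{Step 2: Order.} Suppose that $m<n$ and $Y_m<Y_n$. In every row, replace both $y_{i,m}$ and $y_{i,n}$ by their weighted mean
\[
\frac{\eta_my_{i,m}+\eta_ny_{i,n}}{\eta_m+\eta_n}.
\]
This preserves every $\pi_i$, the delay, and constraints (b) and (c). It raises $\eta_mY_m$ and lowers $\eta_nY_n$ by the same amount, so the power does not increase. This contradicts the lexicographic choice of $y$. Thus $U_0=Y_1\ge\cdots\ge Y_M$, and (\ref{eq:thr}) gives $0=i_1^*\le\cdots\le i_M^*$.

\emph{Step 3: At most one fractional entry.} First, $y$ is an extreme point of the feasible set. Indeed, if $y$ is the midpoint of two feasible arrays, then both are optimal. By the lexicographic choice, both have the column sums of $y$. By Step 1, both equal $\hat y$.

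Suppose that two entries are fractional, and let $k$ be the larger of their row indices. Then $\pi_{k+1}>0$ by (\ref{eq:slack}), so $u_i\ge\pi_i>0$ for all $i\le k$ by Lemma \ref{lem:tail}(iii). Each entry in rows $0,\dots,k$ therefore meets at most one of its two bounds in (c). In all, at most $(k+1)M-2$ of these bounds are tight.

Let the entries of rows $0,\dots,k$ vary freely, and multiply all later rows by a common factor. As $\pi_{k+1}>0$, this gives a space of arrays of dimension $(k+1)M+1$. Require that the tight bounds just counted stay tight, and that $\sum_i\pi_i$ and $\bar P$ keep their values. These are at most $(k+1)M$ linear equations, so they hold on a line through $y$. Points of this line near $y$ are feasible, because the finitely many strict bounds in rows $0,\dots,k$ stay strict and the bounds in later rows are only rescaled. This contradicts extremality.

Finally, $\tilde m\ne1$ because $i_1^*=0$.
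\end{proof}

This completes the proof of the main theorem. The rest of this subsection records some complements, starting with \cite[Corollary 3]{LCL}.

\begin{cor}\label{cor:support}
If $i_M^*$ is finite, then $y^*_{i,m}=0$ for all $i>i_M^*$ and all $m$.
\end{cor}

\begin{proof}
For $i\ge i_M^*$, the left side of (\ref{eq:slack}) vanishes by (\ref{eq:form}). So $\pi^*_{i+1}=0$.
\end{proof}

The proof of Theorem \ref{thm:main} also describes the other optimal solutions. Let $y^0$ have ones in row $0$ and zeros elsewhere. By (\ref{eq:slack}), it is the only admissible array with zero delay.

\begin{cor}\label{cor:every}
Every optimal solution of (\ref{eq:LP}) has the form (\ref{eq:form}), with thresholds (\ref{eq:thr}). If $P_1<\cdots<P_M$, these satisfy $0=i_1^*\le\cdots\le i_M^*$. Every optimal extreme point has at most one fractional entry.
\end{cor}

\begin{proof}
Step 1 uses only optimality, and the count in Step 3 uses only optimality and extremality. Now let the powers be distinct, and suppose that an optimal $y$ has $Y_m<Y_n$ for some $m<n$. Then $y\ne y^0$, so its delay is positive. The averaging in Step 2 strictly lowers the power. Mixing in a small proportion of $y^0$ then lowers the delay within the power budget, a contradiction.
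\end{proof}

For finite $Q$ the thresholds are finite. The next statement settles the question for $Q=\infty$.

\begin{cor}\label{cor:finite}
Let $Q=\infty$ and let (\ref{eq:LP}) be feasible. The thresholds (\ref{eq:thr}) of an optimal solution are all finite unless $p_{max}=\alpha P_1<\alpha P_M$. In that case, no feasible array has the form (\ref{eq:form}) with $i_M^*$ finite.
\end{cor}

\begin{proof}
By (\ref{eq:PD}), feasibility forces $p_{max}\ge\alpha P_1$. Suppose first that equality holds. If $P_1=P_M$, the optimum is $y^0$ and all thresholds are zero. If $P_1<P_M$, every feasible array has $Y_M=0$. A finite $i_M^*$ would give $u_i=0$ for $i\ge i_M^*$, so there would be a last nonzero row. By (\ref{eq:slack}), all entries of that row would be positive, contradicting $Y_M=0$.

Now let $p_{max}>\alpha P_1$ and let $y$ be optimal. Then $\pi_0>0$ by Lemma \ref{lem:tail}(iii). Insert the row $(\xi\pi_0,0,\dots,0)$ before row $0$ of $y$, and rescale to restore (b). The resulting array $z$ is admissible and has finite delay. Its power is a convex combination of $\bar P(y)$ and $\alpha P_1$ with positive weights, so $\bar P(z)<p_{max}$.

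For large $n$, write $\tau=T_{n+1}$. Delete the rows of $y$ after row $n$, replace each entry of row $n$ by $\pi_n$, and divide the array by $1-\tau$. This gives an admissible array $y'$. Since $\pi_n\le u_n$, (\ref{eq:slack}) shows that the replacement adds at most $\alpha P_M\xi\tau$ to the power. Hence, with constants independent of $n$,
\begin{align*}
\bar P(y')&\le p_{max}+O(\tau),\\
\bar D(y')&\le\bar D(y)-n\tau/\alpha+O(\tau).
\end{align*}
Mixing in a proportion $O(\tau)$ of $z$ restores (a) and adds $O(\tau)$ to the delay. The optimality of $y$ therefore forces $\tau=0$ for large $n$. Then $U_{n+1}=0$, and all thresholds are finite.
\end{proof}

The exceptional case does occur. If $\alpha<\eta_1$, sending only in state $1$ keeps the queue stable and uses power $\alpha P_1$.

\subsection{Derivation of the Optimal Transmission Parameters}

As in \cite{LCL}, the policy can be read off from $y^*$.

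\begin{cor}
Let $y^*$ be the solution constructed in Theorem \ref{thm:main}. An optimal policy is
\[
g^*_{i,m}=f^*_{i+1,m}=\begin{cases}
0,& i<i_m^*-1,\\
y^*_{i,m}/u_i^*,& i=i_m^*-1,\\
1,& i\ge i_m^*.
\end{cases}
\]
The middle value is nonzero for at most one channel state.
\end{cor}

\begin{proof}
The quotient is defined because $u_i^*>y^*_{i,m}\ge0$ by Step 1. These parameters satisfy (\ref{eq:suby}), and hence (\ref{eq:balance}), with $y^*$ and $\pi^*$. The stationary distribution is unique, since $f^*_{i+1,1}=1$ makes state $0$ reachable from every state. So the policy attains the optimal value of (\ref{eq:LP}). By (\ref{eq:suby}), any other policy within the power budget gives a feasible array with the same delay as that policy, and so cannot do better.
\end{proof}

\section{Numerical Example\label{sec:example}}

We show that the bound of one fractional entry can fail for some optimal solutions, even with distinct powers. Take $Q=2$, $M=3$, $\alpha=1/2$, $\eta_m=1/3$, $(P_1,P_2,P_3)=(1,4,5)$ and $p_{max}=53/42$. Then $\xi=1$.

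For admissible $y$, constraint (c) and (\ref{eq:slack}) give
\begin{align*}
\textstyle\sum_mP_my_{0,m}&=12\pi_0-3y_{0,1}+y_{0,3}\ge9\pi_0-3\pi_1,\\
\textstyle\sum_mP_my_{1,m}&=15\pi_1-4y_{1,1}-y_{1,2}\ge10\pi_1-5\pi_2,\\
\textstyle\sum_mP_my_{2,m}&=10\pi_2 .
\end{align*}
Adding these yields $6\bar P\ge9\pi_0+7\pi_1+5\pi_2=9-\bar D$. So every feasible array has $\bar D\ge10/7$. The arrays
\[
\frac1{28}\begin{pmatrix}27&0&0\\19&19&16\\1&1&1\end{pmatrix}
\quad\text{and}\quad
\frac17\begin{pmatrix}6&3&0\\4&4&1\\1&1&1\end{pmatrix}
\]
are admissible, with $u_i$ equal to the first entry of row $i$. Both have $\bar P=53/42$ and $\bar D=10/7$, so both are optimal. The first has the structure of Theorem \ref{thm:main}, with thresholds $(0,1,2)$ and $\tilde m=3$. The second has two fractional entries, $y_{0,2}$ and $y_{1,3}$.

\section{Conclusions\label{sec:conclusions}}

We gave a self-contained proof of the threshold theorem of Liu, Chen and Letaief for Bernoulli arrivals and i.i.d. fading. Once the use of each channel state is fixed, a threshold policy makes the stationary queue length stochastically smallest. The thresholds therefore exist regardless of the power levels. The order of the power levels gives the order of the thresholds, and a single power constraint leaves room for only one randomized decision at an optimal extreme point.

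\end{document}
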